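# The Cost of Random Communication Delays in Distributed Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gong's model of distributed edge computing, a divisible workload is sent to edge devices and the results return over one shared channel. We ask how much longer this takes, under the best adaptive policy, when the communication delays are independent random variables instead of constants. Communications are non-preemptive and each device is used at most once. For arbitrary devices and distributions, the optimal expected delay is at most 7/4 times the deterministic optimum, and this factor is sharp. We then let the delays in each direction be identically distributed with finite variance, and keep the computation rates within a fixed ratio. As the number $k$ of devices in the deterministic optimum grows, every policy loses at least $(\kappa\sigma_b-o(1))\sqrt k$. Here $\sigma_b$ is the standard deviation of a backward delay and $\kappa>0$ is a Brownian constant determined by the rates. The bound is exact if the rates are equal or the forward delays are constant. With equal rates, forward randomness therefore costs nothing at this order. We show that this fails for static policies and can fail for diverse rates.

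## I. Introduction

Distributed edge computing (DEC) shortens a computation by dividing it among nearby devices. Each device needs a forward communication to receive its task and a backward communication to return its result. These communications compete for one wireless channel.

Gong [1] studied this problem with known delays. He showed that forward communications should precede backward ones, and that the workload should fill the time during which devices would otherwise wait. He also observed that the two directions are symmetric. The resulting schedules have no slack, so one slow communication can postpone everything after it. Stochastic delays were left for future work.

We ask: *what does randomness cost a controller that reacts to it optimally, and do the two directions cost the same?*

The difficulty is that such a controller has many options. It can adapt the workloads, the devices and both orders. It can also hold work back and send it out when the channel falls idle between two results. A lower bound must cover all of these possibilities.

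Our results, for the model of Section III, are as follows.

- For arbitrary devices, randomness increases the optimal expected delay by a factor of at most 7/4. The factor is 3/2 if the mean delays in the two directions are proportional. Both constants are sharp.
- For identically distributed delays of finite variance and rates of bounded ratio, we prove a second-order lower bound for all adaptive policies. We match it, including the constant, when the rates are equal or the forward delays are constant. The constant involves only the backward variance.
- In the same setting, forward randomness costs order $\sqrt k$ for static policies. It also does so for all policies when the backward delays are constant and the limiting rate profile is not uniform.

Section II discusses earlier work and Section III gives the model. Section IV states the results, Section V works out an example, and Section VI concludes. All proofs are in the appendix.

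## II. Related Work

**Divisible loads.** The model comes from [1]. Related deterministic problems include divisible loads with startup costs [2] and with return messages over a single port [3]. These works take the communication times as known.

**Uncertain processing times.** Kruskal and Weiss [4] and Bast [5] balance scheduling overhead against uncertain task lengths. Kamthe and Lee [6] use means and standard deviations to schedule divisible tasks. Our problem differs in that the randomness belongs to one channel that every task crosses twice.

**Appointment scheduling.** Choosing when devices finish resembles choosing appointments at a single server. The closest asymptotic analysis we know is by Armony, Atar and Honnappa [7]. They derive a Brownian optimization problem and a square-root "stochasticity gap" for waiting and overtime costs, which they evaluate as the horizon grows. Their schedules are fixed in advance, whereas our lower bound covers adaptive policies.

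**Optimal transport.** Our constant is Fernique's functional [8] of Brownian motion; see [9] for a recent account. We use Kantorovich duality [10] and the known device of choosing additive weights to give a maximizer a prescribed law [11]. The new step is to show that this maximizer still certifies a lower bound when the controller sends work out late.

## III. System Model and Problem Formulation

**Computation.** A workload $w>0$ is divided into nonnegative parts among some of $N$ nodes. Node $j$ has a known computation rate $r_j>0$ and is used at most once. Its workload is fixed when its forward communication starts, and it begins computing when that communication ends.

**Communication.** Each node used needs one forward communication and, after its computation, one backward communication. The channel carries one communication at a time, without preemption or abandonment. The $2N$ delays are nonnegative and independent, and they do not depend on the workloads. Their means are $s_j$ (forward) and $d_j$ (backward). We put $c_j=s_j+d_j$.

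**Policy.** The controller knows the distributions and learns each delay when its communication ends. It may randomize, idle, and interleave the two directions. A policy is *static* if the nodes, the workloads and the sequence of all communications are fixed in advance.

**Algorithm delay.** The algorithm delay $T$ is the time at which the last backward communication ends.

**Definition 1 (Cost of randomness).** Let $D^*$ be the infimum of $\mathbb E T$ over all policies. Let $T_0$ be the minimum algorithm delay when every delay equals its mean. The problem is to compare $D^*$ with $T_0$.

## IV. Optimal Expected Delay under Random Communication Delays

### A. Worst Case for Arbitrary Nodes

A controller can contact a set $\mathcal S$ of nodes, let them all compute for the same period, and then collect the results. Write $c(\mathcal S)$ and $r(\mathcal S)$ for sums over $\mathcal S$. The best such policy has expected delay
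$$T_{\rm seq}=\min_{\mathcal S\ne\emptyset}\{c(\mathcal S)+w/r(\mathcal S)\}.$$

**Proposition 1.** *The supremum of $D^*$ over all delay distributions with the given means is $T_{\rm seq}$. Moreover, $T_{\rm seq}\le\frac74T_0$. If all the vectors $(s_j,d_j)$ are proportional, then $T_{\rm seq}\le\frac32T_0$. Neither constant can be reduced.*

Randomness can thus erase the whole benefit of overlapping communication with computation, and adaptivity cannot prevent this. The worst distributions have rare, very long delays. For fixed distributions the loss is much smaller, as we show next.

### B. Identically Distributed Delays

From now on the forward delays share a fixed distribution with mean $s\ge0$ and variance $\sigma_f^2<\infty$. The backward delays share one with mean $d>0$ and variance $\sigma_b^2<\infty$. Put $c=s+d$. The rates satisfy $\Gamma\ge r_1\ge\dots\ge r_N\ge1$ for a fixed $\Gamma$. We write $x^\pm=\max(\pm x,0)$.

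The first lemma puts the deterministic solution of [1] in closed form.

**Lemma 1.** *$T_0$ is the solution of $W(T_0)=w$, where $W(t)=\sum_{j\le N}r_j(t-jc)^+$. Let $k=\min(N,\lfloor T_0/c\rfloor)$. It is optimal to contact nodes $1,\dots,k$ in order, give node $j$ the workload $r_j(T_0-jc)$, and collect the results in reverse order.*

Let $R=r_1+\dots+r_k$, and let $\mu_k$ put mass $r_v/R$ at $v/k$ for $v=1,\dots,k$. We consider any sequence of instances with
$$k\to\infty,\qquad \mu_k\to\mu\ \text{weakly},\qquad R/(kr_k)-1\to\delta .$$
The last two limits always exist along a subsequence. The *rate profile* $\mu$ has a nonincreasing density with values in $[1/\Gamma,\Gamma]$. Equal rates give a uniform $\mu$ and $\delta=0$.

For a standard Brownian motion $B$ on $[0,1]$, define
$$\kappa(\mu)=\sup\mathbb E B_\tau ,$$
where the supremum is over all couplings of $B$ with a time $\tau$ of law $\mu$. The time $\tau$ may depend on the whole path.

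**Lemma 2.** *We have $\Gamma^{-1}\sqrt{\pi/8}\le\kappa(\mu)<\sqrt{2/\pi}$ and*
$$\kappa(\mu)=\inf\Big\{\mathbb E\max_t\,(B_t+g(t)):\ g\in C[0,1],\ \int g\,d\mu=0\Big\}.$$

The function $g$ describes how to shift the finishing times of the nodes. The constraint on $g$ preserves the total workload to leading order.

### C. A Lower Bound for All Policies

**Proposition 2.** *In the setting of Section IV-B, $\liminf\,(D^*-T_0)/\sqrt k\ge\sigma_b\,\kappa(\mu)$.*

The bound includes policies that contact new nodes after results have begun to arrive. Such a node can be given a better informed finishing time. The proof shows that the computing time it has already lost offsets this gain.

### D. A Policy That Absorbs Forward Randomness

Let $U_i$ be the total delay of the first $i$ forward communications minus $is$. Let $[x]_L$ denote $x$ truncated to $[-L,L]$.

The policy below corrects each workload for the delay observed so far. It settles the accumulated correction by moving a few nodes from the start of the backward order to its end.

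> **Algorithm 1: Allocation with a rotated backward order**
>
> **Input:** $g\in C[0,1]$ with $\int g\,d\mu=0$, and a level $0\le L=O(\sqrt k)$.
>
> 1. Set $p=\lceil k^{2/3}\rceil$, $K=\min(k,\lfloor T_0/c\rfloor-p)$ and $g_i=\sigma_b\sqrt k\,g(i/k)$. Solve $\sum_{i\le K}r_i(T_1-ic+g_i)=w$ for $T_1$.
> 2. For $i\le K$, define $y_i=L+[U_{\min(i-1,K-p)}]_L$ and $w_i=r_i(T_1-ic+g_i-y_i)$.
> 3. Contact nodes $1,\dots,K-p$ without idling, giving them the workloads $w_i$. The withheld work $H=\sum_{i\le K}r_iy_i$ is now known.
> 4. Let $e_i=r_i(Kd+g_0-g_i)$. Take the largest $J$ with $\sum_{K-J<i\le K}e_i\le H$, and add $e_i$ to $w_i$ for these $i$. Divide the rest of $H$ equally among the last $p$ nodes. Contact those nodes in order without idling.
> 5. Collect the results as early as possible in the order $K-J,\dots,1$, followed by $K,\dots,K-J+1$.

**Proposition 3.** *In the setting of Section IV-B, for each $\varepsilon>0$ there are inputs for which Algorithm 1 is feasible for large $k$ and*
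$$\limsup\,(\mathbb ET-T_0)/\sqrt k\le\sigma_b\,\kappa(\mu)+4\sigma_f\sqrt\delta+\varepsilon .$$
*Consequently, if the rates are equal or the forward delays are constant, then*
$$D^*=T_0+\sigma_b\,\kappa(\mu)\sqrt k+o(\sqrt k).\tag{1}$$

In these two cases, Gong's rule of completing all forward communications first remains optimal up to $o(\sqrt k)$. The symmetry between the directions does not survive: with equal rates, $\sigma_f$ is absent from (1).

### E. When Forward Randomness Is Costly

**Proposition 4.** *In the setting of Section IV-B, the following hold.*

*(a) Static policies satisfy $\liminf\,(\mathbb ET-T_0)/\sqrt k\ge\max(\sigma_f,\sigma_b)\,\kappa(\mu)$.*

*(b) If $\sigma_b=0<\sigma_f$ and $\mu$ is not uniform, then $\liminf\,(D^*-T_0)/\sqrt k>0$.*

Algorithm 1 needs nodes that can be contacted last and also return last. With equal rates any node can play this role. With diverse rates, a fast node loses by being contacted last, and a slow node wastes a late place in the backward order.

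## V. An Example

Take unit rates, at least $\sqrt w+1$ nodes, and exponential delays of mean 1 in both directions. Then $k=\sqrt w+O(1)$ and $T_0=2\sqrt w+O(1)$. By (1) and Lemma 2,
$$D^*=2\sqrt w+\kappa\,w^{1/4}+o(w^{1/4}),\qquad 0.626<\kappa<0.798 .$$

For comparison, run the schedule of Lemma 1 with its workloads and orders unchanged. Its delay is $T_0$ plus the maximum of a centered $k$-step random walk with step variance $\sigma_f^2+\sigma_b^2=2$. Its expected excess is therefore asymptotic to $(2/\sqrt\pi)\,w^{1/4}\approx1.128\,w^{1/4}$. Optimal control removes more than 29% of this excess.

## VI. Conclusion and Future Work

We have found the sharp worst-case cost of random delays in Gong's model. For identically distributed delays of finite variance and rates of bounded ratio, we have also found the exact second-order cost when the rates are equal or the forward delays are constant.

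With both diverse rates and random forward delays, our bounds on the coefficient differ by $4\sigma_f\sqrt\delta$, and its exact value remains open. We have no closed form for $\kappa(\mu)$. Policies that abandon slow communications or reuse nodes lie outside our model.

## Appendix

### Proof of Proposition 1

*The supremum.* Clearly $D^*\le T_{\rm seq}$. For the converse, call each communication *long*, independently, with probability $\varepsilon$. A long communication takes $1/\varepsilon$ times its mean, and any other takes no time.

Fix the policy's random seed, and let $\mathcal S$ be the set it uses when nothing is long. In that event $T\ge w/r(\mathcal S)$. If the only long communication belongs to a node of $\mathcal S$, the run is unchanged until that communication starts, so $T$ is at least its length. Summing over these disjoint events gives
$$\mathbb ET\ge(1-\varepsilon)^{2N}\big(w/r(\mathcal S)+c(\mathcal S)\big)\ge(1-\varepsilon)^{2N}T_{\rm seq}.$$
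Now let $\varepsilon\to0$.

*The ratios.* Let $\theta=3/4$, or $\theta=1/2$ in the proportional case. Scale time so that $T_0=1$, and keep only the nodes of an optimal deterministic schedule. Their total communication time $\bar c$ is at most 1.

Suppose node $j$'s forward communication ends at $\alpha_j$ and its backward communication starts at $1-\beta_j$. With $z_j=1-\alpha_j-\beta_j\in[0,1]$, we have $w\le\sum r_jz_j$. Since communications do not overlap,
$$\sum s_j\alpha_j\ge\tfrac12\Big[\big(\sum s_j\big)^2+\sum s_j^2\Big],$$
and likewise for $\sum d_j\beta_j$. Hence $\sum c_j(\alpha_j+\beta_j)\ge\frac14(\bar c^2+\sum c_j^2)$.

If $s_j=ac_j$ for all $j$, the two inequalities bound $\sum c_j\alpha_j$ and $\sum c_j\beta_j$ with coefficients $a/2$ and $(1-a)/2$. The factor $\frac14$ then improves to $\frac12$. In both cases,
$$\sum c_jz_j\le\theta-\tfrac14\max_jc_j^2.\tag{2}$$

Suppose that $T_{\rm seq}>1+\theta$. Then every set $\mathcal S$, including the empty one, satisfies
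$$r(\mathcal S)\,(1+\theta-c(\mathcal S))<w.\tag{3}$$
Since $w\le\sum r_j$, this forces $\bar c>\theta$. Sort the nodes by increasing $c_j/r_j$. Take consecutive prefixes $\mathcal S\subset\mathcal S'$ with $c(\mathcal S)=\theta-x$ and $c(\mathcal S')=\theta+y$, where $x\ge0$ and $0<y<1$.

Let $\lambda=r_j/c_j$ for the node in $\mathcal S'\setminus\mathcal S$. The increasing affine function $\ell(t)=\lambda t+\sum_j(r_j-\lambda c_j)^+$ equals $r(\mathcal S)$ at $\theta-x$ and $r(\mathcal S')$ at $\theta+y$. By (2), (3) and $(x+y)^2\ge4xy$,
$$w\le\ell\Big(\sum c_jz_j\Big)\le\ell(\theta-xy)=\frac{y(1+x)\,r(\mathcal S)+x(1-y)\,r(\mathcal S')}{x+y}<w,$$
a contradiction.

*Sharpness.* Take $w=1$, one node of rate $1-\theta$ with zero delays, and an even number $n$ of nodes with $r_j=c_j=1/n$. Then
$$T_{\rm seq}\ge\min_{t\ge0}\{t+1/(1-\theta+t)\}=1+\theta .$$
For $\theta=1/2$, make the $n$ nodes identical. Within time 1 they can compute for the periods $1-j/n$, $j\le n$.

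For $\theta=3/4$, give half of them the delays $(1/n,0)$ and half the delays $(0,1/n)$. Each period $1-j/n$, $j\le n/2$, is then available twice.

In both cases the total work done by time 1 is $1-O(1/n)$, so $T_0\le1+O(1/n)$. ∎

### Proof of Lemma 1

A node contacted $i$th and returning $v$th from the end computes for at most $T-is-vd$. The rearrangement inequality gives $w\le W(T)$. The stated schedule attains equality, and it is feasible because $kc\le T_0$. ∎

### Proof of Lemma 2

Kantorovich duality [10, Theorem 5.10] states the following for a continuous nonnegative cost on a product of Polish spaces. The minimum expected cost over couplings is attained. It equals the supremum of $\mathbb E\phi+\mathbb Eg$ over bounded continuous $\phi,g$ whose sum is at most the cost.

Apply this to the cost $\max f-f(t)$ on $C[0,1]\times[0,1]$. Feasibility means $\phi(f)\le\max f-\max(f+g)$, so
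$$\kappa(\mu)\ge\inf_g\Big\{\mathbb E\max(B+g)-\int g\,d\mu\Big\}.$$
The reverse inequality is immediate.

The maximizer of the bridge $B_t-tB_1$ is uniform and independent of $B_1$, and the bridge's expected maximum is $\sqrt{\pi/8}$. Use this time with probability $1/\Gamma$, and otherwise an independent time that makes the total law $\mu$. This gives the lower bound.

If $\kappa(\mu)$ equalled $\mathbb E\max B=\sqrt{2/\pi}$, an optimal $\tau$ would be the maximizer of $B$. That is impossible, because the arcsine density is unbounded. ∎

### Notation for the Remaining Proofs

Let $X_i$ and $Y_i$ be the delays of the $i$th forward and $i$th backward communication executed. A delay is unknown before it is used, so we may take these to be two independent infinite i.i.d. sequences. Put
$$U_j=\sum_{i\le j}(X_i-s),\qquad S_j=\sum_{i\le j}(Y_i-d),\qquad\Lambda=\max_{j\le2k}\max(|U_j|,|S_j|).$$
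Let $\omega(h)$ be the largest absolute change of either walk over at most $h$ steps within $[0,2k]$. Doob's inequality gives $\mathbb E\Lambda^2=O(k)$. Together with Donsker's theorem, this gives $\mathbb E\,\omega(h)=o(\sqrt k)$ whenever $h=o(k)$.

### Proof of Proposition 2

We bound the delay from below at one random position of the backward order. This position is chosen using future delays, in a way that does not depend on the policy.

Take policies with $\mathbb ET\le D^*+1$, and pass to a subsequence realizing the lower limit. Running the schedule of Lemma 1 gives a delay of at most $T_0+3\Lambda$, so $\mathbb ET\le T_0+O(\sqrt k)$.

Let $K$ be the number of nodes used. For the $i$th node contacted, let

- $\rho_i$ be its rate;
- $T_0-du_i$ be the time at which its computation ends;
- $m_i$ be the number of backward communications executed before it is contacted.

Put $n(v)=\#\{i:u_i\le v\}$. If $n(v)\ge1$, the last $n(v)$ backward communications start no earlier than $T_0-dv$. Thus
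$$T-T_0\ge d\,(n(v)-v)+S_K-S_{K-n(v)}.\tag{4}$$

Fix $M\ge1$ and $0<\eta<1/4$. Define $Z=T-T_0+4\Lambda$ and $G=\{Z\le M\sqrt k\}$. Throughout, $k$ is large. Constants hidden in $O(\cdot)$ may depend on $M$ and $\eta$, but constants named $C$ do not. In particular, $\mathbb EZ\le C\sqrt k$.

**Step 1: the nodes used.** We show that $Z\ge\Lambda$ always, and that on $G$
$$|K-k|+\Big|\sum_i\rho_i-R\Big|=O(k^{3/4}).\tag{5}$$

If $K>k$, then $T_0<(k+1)c$, so $Z\ge(\min(K,2k)-k-1)c+2\Lambda$. Hence $Z\ge\Lambda$ in this case, and $K\le k+O(\sqrt k)$ on $G$.

Now suppose $K\le2k$. Let $\rho_{(j)}\le r_j$ be the $j$th largest rate used, with $\rho_{(j)}=0$ for $j>K$. As in Lemma 1,
$$w\le\sum_j\rho_{(j)}(T+3\Lambda-jc)\le W(T+3\Lambda),$$
which gives $Z\ge\Lambda$. Comparing the middle expression with $w=\sum_{j\le k}r_j(T_0-jc)$ also gives
$$c\sum_{j\le k}(r_j-\rho_{(j)})(k-j)\le2\Gamma kZ .$$
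Splitting this sum at $j=k-k^{3/4}$ shows that $\sum_{j\le k}(r_j-\rho_{(j)})=O(k^{3/4})$ on $G$. Since $r_j\ge1$, (5) follows.

**Step 2: accounting for the workload.** Let $r(y)$ equal $r_1$ for $y\le0$, $r_{\lceil y\rceil}$ for $0<y\le k$, and $0$ for $y>k$. Put $Q(y)=\int_y^\infty r(x)\,dx$. For all real $u$ and $l\ge0$,
$$Q(u+l)\le Q(u^++l)+\Gamma u^-,\qquad Q(u^+)\le\sum_{v=1}^kr_v\mathbf 1\{v\ge u\}.\tag{6}$$

With $j^*=\min(j,k)$, the convex function $r_jy+Q(y)$ is minimized at $y=j^*$. Let $\varphi_j(y)\ge0$ be its excess over this minimum, and put
$$\pi_j=r_j(T_0-cj^*)-cQ(j^*).$$
For $j\le k$ we have $\pi_j\ge r_j(T_0-ck)\ge0$. For $k<j\le N$ we have $\pi_j\le\Gamma c$. So the sum of $\pi_j$ over the nodes used is at most $w-c\sum_{v=1}^kQ(v)+\Gamma cK$.

Choose any integers $0\le l_i\le m_i$. The $i$th forward communication ends no earlier than $is+U_i+l_id+S_{l_i}$. If it goes to node $j$, that node's workload is therefore at most
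$$\pi_j+dQ(u_i+l_i)+sQ(i)-\gamma_i-\rho_i(U_i+S_{l_i}),$$
where $\gamma_i=d\varphi_j(u_i+l_i)+s\varphi_j(i)\ge0$.

Define
$$\Xi=\sum_{i\le\min(K,2k)}(X_i-s)(R-\rho_1-\dots-\rho_{i-1}).$$
This is a martingale sum, so $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2\le Ck^3$. On $G$, summation by parts and (5) give $\sum\rho_iU_i=\Xi+O(k^{5/4})$. In particular, $|\Xi|\le CMk^{3/2}$ on $G$.

Now sum the workload bounds. Use $\sum_{i\le K}Q(i)\le\sum_{v=1}^kQ(v)=\sum_{v=1}^kvr_v-R$. On $G$ we obtain
$$d\Big[\sum_iQ(u_i+l_i)-\sum_{v=1}^kvr_v\Big]\ge\Xi+\sum_i\rho_iS_{l_i}+\sum_i\gamma_i-O(k^{5/4}).\tag{7}$$

**Step 3: few nodes are contacted late.** This step takes place on $G$. By (4), $n(v)-v\le Z/d$ for all $v\ge0$. Also $u_i\ge-Z/d$, so $\sum u_i^-\le n(0)Z/d=O(k)$. Taking all $l_i=0$ in (7) and using (6) gives
$$d\sum_{v=1}^kr_v(n(v)-v)\ge\Xi+\sum_i\gamma_i-O(k^{5/4}).\tag{8}$$

If $n(v)=v-a$ with $a>0$ for some $v\in\{1,\dots,k\}$, monotonicity of $n$ bounds the sum on the left by $-a^2/2+\Gamma kZ/d$. Hence
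$$\max_{1\le v\le k}|n(v)-v|=O(k^{3/4}).\tag{9}$$

Let $m=2\lceil\eta k/2\rceil$. Call the $i$th node *late* if $m_i\ge m$, and *early* otherwise. For the rest of this proof, $l_i=m_i$ for late nodes and $l_i=0$ for early nodes.

Every late node has $u_i\le k-m/2$. Otherwise the first $m$ nodes to return would also have $u>k-m/2$. This would give $n(k-m/2)\le K-m$, contradicting (5) and (9).

It follows that $Q(u_i)-Q(u_i+l_i)\ge m/2$ for each late node. These differences sum to at most $CMk^{3/2}$, by (6), (7) and $n(v)-v\le Z/d$. So there are at most $CM\sqrt k/\eta$ late nodes.

**Step 4: the critical position.** Let $R'=r_1+\dots+r_{k-m}$, so that $R'\ge R/2$. Put $\hat S_v=S_k-S_{k-v}$. To break ties, take variables $\xi_v$ that are uniform on $[0,1]$ and independent of each other and of everything else. For $h\in\mathbb R^{k-m}$, consider
$$\mathbb E\max_{1\le v\le k-m}(\hat S_v+\xi_v+h_v)-\sum_{v\le k-m}r_vh_v/R'.$$
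This convex function is differentiable because ties have probability zero. It is unchanged by adding a constant to $h$, and it is at least $\max h-\sum r_vh_v/R'$. It therefore has a minimizer.

Fix a minimizer, and let $V$ be the maximizing index. The vanishing gradient says that
$$\mathbb P(V=v)=r_v/R',\qquad1\le v\le k-m .$$
Any index $V'$ with this law, coupled with $\hat S$ in any way, satisfies $\mathbb E\hat S_V\ge\mathbb E\hat S_{V'}-1$.

Let $\mu^\eta$ be $\mu$ conditioned on $[0,1-\eta]$, and take an optimal pair $(B,\tau)$ for $\kappa(\mu^\eta)$. By Donsker's theorem, Skorokhod representation and gluing of couplings, we can arrange that the rescaled walk tends uniformly to $\sigma_bB$ and that $V'/k\to\tau$, both in probability. Uniform integrability then gives
$$\liminf\mathbb E\hat S_V/\sqrt k\ge\sigma_b\,\kappa(\mu^\eta).\tag{10}$$
The same coupling argument gives $\liminf_{\eta\to0}\kappa(\mu^\eta)\ge\kappa(\mu)$.

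For $m\le l<k$, let $V_l$ be the maximizing index among $v\le k-l$. It depends only on $\xi$ and $Y_{l+1},\dots,Y_k$. We always have $V\ge V_l$, with equality when $V\le k-l$. Since the rates are nonincreasing,
$$\mathbb P(V_l\ge u)\ge\mathbb P(u\le V\le k-l)\ge Q(u^++l)/R'.\tag{11}$$
The right side is the term that (7) assigns to a late node, apart from the positive part.

**Step 5: taking expectations.** Put
$$A(v)=\#\{\text{early }i:u_i\le v\}-v,\qquad\bar A=\sum_{v\le k-m}r_vA(v)/R'.$$
On $G$ we have $A(v)\le Z/d$ and $\sum\rho_iS_{l_i}=O(k)$. So (6) and (7) give
$$d\Big[R'\bar A+\sum_{\text{late}}Q(u_i^++l_i)\Big]\ge\Xi-\Gamma mZ-O(k^{5/4}).\tag{12}$$

By Step 3 and (12), there is a deterministic integer $q\le CM\sqrt k/\eta$ with two properties. On $G$ there are at most $q$ late nodes, and $G$ is contained in the event
$$G_0=\Big\{\max_{1\le v\le k-m}A(v)\le q,\ \ \bar A\ge-q\Big\}.$$

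The function $A$ is determined by the seed, the $X_i$ and $Y_1,\dots,Y_m$. It is therefore independent of $V$. Writing $\beta=\mathbb P(G^c)$, we get
$$\mathbb E[A(V);G]\ge\mathbb E[A(V);G_0]-q\beta=\mathbb E[\bar A;G_0]-q\beta\ge\mathbb E[\bar A;G]-2q\beta .$$

Let $\mathcal L$ consist of the first $q$ late nodes, or all of them if there are fewer. The event $\{i\in\mathcal L,\ m_i=l\}$, and the value of $u_i$ on it, are determined by the seed, the forward delays and $Y_1,\dots,Y_l$. Hence (11) gives
$$\mathbb E\sum_{\mathcal L}\mathbf 1\{V\ge u_i\}\ge\mathbb E\sum_{\mathcal L}Q(u_i^++l_i)/R'.$$
Terms with $l_i\ge k$ vanish on the right. Restricting both sides to $G$ loses at most $q\beta$.

Add the early and late contributions, and apply (12) with $|\mathbb E[\Xi;G]|\le Ck^{3/2}\sqrt\beta$. This yields
$$d\,\mathbb E[n(V)-V;G]\ge-C\sqrt k\,\big(\eta+\sqrt\beta+M\beta/\eta\big)-O(k^{1/4}).\tag{13}$$

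**Step 6: conclusion.** By (4), (5) and (9), for a suitable $b=O(k^{3/4})$,
$$T-T_0\ge\hat S_V+d\,(n(V)-V)\mathbf 1_G-2\omega(b)-5\Lambda\,\mathbf 1_{G^c\cup\{V\le b\}} .$$
The last term covers $G^c$ and the case $n(V)=0$. In those cases we use $T-T_0\ge-3\Lambda\ge\hat S_V-5\Lambda$.

Along a further subsequence, $Z/\sqrt k$ converges in law to a variable $Z_\infty$, which is integrable by Fatou's lemma. Thus $\limsup\beta\le\beta_M:=\mathbb P(Z_\infty\ge M)$, and $M\beta_M\to0$ as $M\to\infty$. Since $\mathbb P(V\le b)\to0$, (10), (13) and the Cauchy–Schwarz inequality give
$$\liminf\frac{\mathbb ET-T_0}{\sqrt k}\ge\sigma_b\,\kappa(\mu^\eta)-C\big(\eta+\sqrt{\beta_M}+M\beta_M/\eta\big).$$
Let $M\to\infty$ and then $\eta\to0$. ∎

### Proof of Proposition 3

We show that every node finishes close to a target time, and that the rotation changes the targets by essentially a common shift.

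*Feasibility.* We have $k-p\le K\le k$ and $T_0-Kc\ge pc$. The omitted nodes carry $O(p^2)$ work in Lemma 1, and $\sum_{i\le K}r_ig_i=o(k^{3/2})$. Hence $T_1=T_0+o(\sqrt k)$.

Since $0\le y_i\le2L$, all workloads are positive for large $k$. Also $0\le H\le2LR$, so $J=O(\sqrt k)<p$ in every run. The workloads sum to $w$, and each is known when it is sent.

*Delay.* Give node $i$ the position $v=i$ if $i\le K-J$, and $v=i-K$ otherwise. The remainder divided in line 4 is $O(k)$. The node in position $v$ therefore finishes computing by time
$$T_1-L-vd+g_{v^+}+\Phi,\qquad\Phi=\omega(p)+\Big(\max_{0\le i\le k}U_i-L\Big)^++O(k/p).$$
The forward phase ends by $Ks+L+\Phi$. This precedes all of these times, because $p/\sqrt k\to\infty$.

Exactly $v+J$ backward communications remain from position $v$ onward. Since $g$ is uniformly continuous and $J=o(k)$,
$$T\le T_1+(Jd-L)+\Phi+\max_{1\le a\le K}(g_a+S_K-S_{K-a})+o(\sqrt k).$$
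By Donsker's theorem, the maximum has mean $\sigma_b\sqrt k\,\mathbb E\max(B+g)+o(\sqrt k)$. By Lemma 2, we can choose $g$ to bring $\mathbb E\max(B+g)$ arbitrarily close to $\kappa(\mu)$.

If $\sigma_f=0$, take $L=0$. Then $J=0$ and $\mathbb E\Phi=o(\sqrt k)$, as required.

Otherwise take $L=\sigma_f\sqrt{k/(\delta+\varepsilon')}$ with $\varepsilon'>0$. The inequality $(x-L)^+\le x^2/(4L)$ and Doob's inequality give
$$\mathbb E\Phi\le\frac{\sigma_f^2k}{L}+o(\sqrt k),\qquad\frac{\mathbb EH}{R}\le L+\frac{\sigma_f^2k}{4L}.$$
Line 4 gives $Jd\le(1+\delta+o(1))H/R$, and $H/R\le2L$. Therefore
$$\mathbb E[Jd-L+\Phi]\le2\delta L+\frac{5\sigma_f^2k}{4L}+o(\sqrt k)\le4\sigma_f\sqrt{(\delta+\varepsilon')k}+o(\sqrt k).$$
A small $\varepsilon'$ proves the bound. Together with Proposition 2, it gives (1). ∎

### Proof of Proposition 4

(a) The proof reverses time. When a static policy starts everything as early as possible, its delay is the length of a longest path in its precedence graph. Reversing that graph gives a static policy for the instance with the two directions exchanged, and the delay has the same distribution. The two instances have the same $T_0$, $k$ and $\mu$. Apply Proposition 2 to both. If $s=0$, then $\sigma_f=0$ and only the original instance is needed.

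(b) We show that a policy with negligible loss would have to predict the last forward delays. Suppose that $\Delta=T-T_0$ has mean $o(\sqrt k)$ along a subsequence. Use the notation of the proof of Proposition 2, with $S\equiv0$ and all $l_i=0$. Since $Z/\sqrt k$ is tight, (5), (8) and (9) hold in probability. We write $o_P$ and $O_P$ for orders in probability.

Put $\psi(v)=\Delta-d(n(v)-v)$. By (4), $\psi(v)\ge0$ unless $n(v)=0$. The exception concerns $O_P(k^{3/4})$ values of $v$, and there $\psi(v)\ge-3\Lambda$. So (8) gives
$$R\Delta-\Xi\ge\sum_{v=1}^kr_v|\psi(v)|+\sum_i\gamma_i-o_P(k^{3/2}).$$

The left side has mean $o(k^{3/2})$. It is at least $-3R\Lambda-|\Xi|$, which is uniformly integrable at the scale $k^{3/2}$. Its negative part, and hence its absolute value, therefore has mean $o(k^{3/2})$. Thus
$$|R\Delta-\Xi|+\sum_v|\psi(v)|+\sum_i\gamma_i=o_P(k^{3/2}).\tag{14}$$

Since $\mu$ is not uniform, there are $0<a_1<a_2<a_3<a_4<1$ and $\theta>0$ with $r(a_2k)\ge r(a_3k)+2\theta$ for large $k$. Suppose that node $j$ is contacted $i$th, with $i>a_4k$ and $u_i\le a_1k$. There are two cases.

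- If $r_j\le r(a_2k)-\theta$, then $\varphi_j(u_i)\ge\theta(a_2-a_1)k$.
- Otherwise $r_j\ge r(a_3k)+\theta$, and $\varphi_j(i)\ge\theta(a_4-a_3)k$.

As $\sigma_f>0$ implies $s>0$, in both cases $\gamma_i$ is at least a constant times $k$. By (14) there are only $o_P(\sqrt k)$ such nodes.

Averaging $\psi(v)$ over $1\le v\le a_1k$ now gives $\Delta=\Delta'+o_P(\sqrt k)$, where $\Delta'$ depends only on the seed and $X_1,\dots,X_{\lfloor a_4k\rfloor}$. By (14), $\Xi=R\Delta'+o_P(k^{3/2})$.

Let $U'=U_k-U_{\lfloor a_4k\rfloor}$, which is independent of $\Delta'$. Every limit law of $(\Xi/k^{3/2},U'/\sqrt k)$ then has independent coordinates. The product of the coordinates is uniformly integrable, since $\mathbb E\,\Xi^2=O(k^3)$ and $U'^2/k$ is uniformly integrable. Hence $\mathbb E[\Xi U']=o(k^2)$.

However, $R-\rho_1-\dots-\rho_{i-1}\ge k-i+1$ for $i\le k$. Orthogonality of martingale increments therefore gives
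$$\mathbb E[\Xi U']\ge\sigma_f^2\sum_{a_4k<i\le k}(k-i+1)\,\mathbb P(K\ge i).$$
By (5) this is at least a positive constant times $k^2$, a contradiction. ∎
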